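# Sample Complexity of Policy Optimization with Shared Seeds

Claude

*Autonomous unpublished manuscript*

### Variance Reduction without Importance Weights and Matching Lower Bounds

**Abstract.** Known policy gradient methods that reach an $\epsilon$-stationary point with $O(\epsilon^{-3})$ trajectories rely on importance weights or on second derivatives of the policy. We show that neither is needed when a simulator can run two policies on the same random seed. Our algorithm, SEED-PG, uses only on-policy REINFORCE estimates. For policies with bounded Lipschitz scores, it needs $O(\epsilon^{-3}\log^2(1/\epsilon))$ trajectories in every MDP with bounded rewards, although shared seeds do not provide mean-square smoothness. We then determine the minimax exponents of black-box policy optimization under these assumptions. With policy scores, the optimal rate is $\epsilon^{-4}$ for independent rollouts and $\epsilon^{-3}$ for shared seeds. With rewards alone, the rates are $\epsilon^{-6}$ and $\epsilon^{-5}$. If the log-policy has $k$ bounded derivatives, the four exponents are $3+j/(k-1)$ for $j=0,1,2,3$. The lower bounds hold in two-action MDPs with parameter-independent rewards, a known policy class, and polylogarithmically many parameters.

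## 1 Introduction

Policy gradient (PG) methods are often trained in simulation, where generating trajectories is a major cost. A simulator can replay its randomness, so two policies can be compared on the same seed. This device, known as *common random numbers*, has a long history in policy search (Ng and Jordan, 2000; Schulman et al., 2015). Its worst-case value is unclear, because one changed action can alter the rest of a trajectory.

We measure cost by the number of trajectories needed to find an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) of the expected return $J$, meaning an output with

$$\mathbb E\|\nabla J(\theta_{\rm OUT})\|\le\epsilon .$$

REINFORCE (Williams, 1992) needs $O(\epsilon^{-4})$ trajectories (Yuan et al., 2022). Stochastic variance reduction, brought to PG by Papini et al. (2018), lowers this to $O(\epsilon^{-3})$ through importance weights (Xu et al., 2020) or policy Hessians (Shen et al., 2019). Without either, Fatkhullin et al. (2023) obtain $O(\epsilon^{-3.5})$ under an additional order of smoothness.

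Paczolay et al. (2026) proposed DEF-PG, which attains $O(\epsilon^{-3})$ without a bound on the variance of the importance weights. To explain its advantage over REINFORCE, they introduced a black-box model in which the learner sees only rewards and policy scores. There they proved a lower bound of order $\epsilon^{-4}$ for independent rollouts, and of order $\epsilon^{-3}$ for pairs of rollouts with shared randomness and mean-square-smooth gradient estimates.

Three gaps separate these results from ordinary MDPs. First, DEF-PG cannot run in the black-box model, since it evaluates likelihood ratios. Second, coupled on-policy estimates are not mean-square smooth, even in a two-armed bandit (Example 1). Third, the hard instances have rewards that depend on the policy parameter, and they are not required to satisfy the assumptions of the concrete algorithms. This leaves the following question.

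*In an ordinary MDP with a regular policy class, how many trajectories does shared randomness save?*

Our first result is that shared seeds recover the rate of importance weighting, up to logarithms. They make gradient estimates Hölder continuous in mean square with exponent $1/2$, and a dyadic recursion turns this into the rate $\widetilde O(\epsilon^{-3})$ (Theorem 3). No continuity of the dynamics or rewards is needed.

Our second result determines the optimal exponent with and without shared seeds, and with and without scores (Theorem 5 and Corollary 6). For bounded Lipschitz scores, shared seeds save exactly one power of $1/\epsilon$, observing the scores saves exactly two, and the savings add. We also determine how these gaps shrink as the policy class becomes smoother. All four rates refer to the same class of MDPs and policies.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm on tensors, $\mathrm{TV}$ for total variation distance, and $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Also, $t_+=\max\{t,0\}$.

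**Policy optimization.** We consider a discounted MDP $(\mathcal S,\mathcal A,P,R,\mu_0,\gamma)$ and policies $\pi_\theta$, $\theta\in\mathbb R^d$, with positive densities with respect to a fixed measure on $\mathcal A$. Let $H=(1-\gamma)^{-1}$. A rollout is stopped after an independent number $H_\gamma$ of steps, with $\mathbb P(H_\gamma>h)=\gamma^h$. For the resulting trajectory $\tau$, define

$$R(\tau)=\sum_{h<H_\gamma}R(S_h,A_h),\qquad g(\theta,\tau)=R(\tau)\sum_{h<H_\gamma}\nabla\log\pi_\theta(A_h\mid S_h).$$

Under $\pi_\theta$, their means are the discounted return $J(\theta)$ and its gradient $\nabla J(\theta)$.

**Assumption 1 (Regularity of order $k\ge2$).** Rewards satisfy $|R(s,a)|\le R_{\max}$. The map $\theta\mapsto\log\pi_\theta(a\mid s)$ is $k$ times continuously differentiable, and

$$\|\nabla^r\log\pi_\theta(a\mid s)\|\le G^r\qquad\text{for all }\theta,s,a\text{ and }r=1,\dots,k.$$

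The case $k=2$ is the usual assumption of bounded Lipschitz scores.

**Shared seeds.** A *seed* consists of $H_\gamma$, the initial state $S_0$, and independent variables $(\zeta_h,\xi_h)_{h\ge0}$. Given a seed and a parameter, the simulator sets

$$A_h=\mathsf{draw}(\pi_\theta(\cdot\mid S_h),\zeta_h),\qquad S_{h+1}=\mathsf{step}(S_h,A_h,\xi_h).$$

The function $\mathsf{step}$ is any measurable implementation of $P$. The sampler $\mathsf{draw}(p,\zeta)$ has law $p$, and we choose it so that

$$\mathbb P\big(\mathsf{draw}(p,\zeta)\ne\mathsf{draw}(p',\zeta)\big)\le2\,\mathrm{TV}(p,p').\tag{1}$$

For finite $\mathcal A$, the Gumbel-max sampler $\arg\min_a\zeta_a/p_a$, with independent standard exponential $\zeta_a$, has this property (see Daliri et al., 2024). Indeed, both draws equal $a$ with probability

$$\Big(\sum_b\max\{p_b/p_a,\;p'_b/p'_a\}\Big)^{-1}\ge\frac{\min\{p_a,p'_a\}}{1+\mathrm{TV}(p,p')},$$

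and summing over $a$ gives (1). Samplers satisfying (1) also exist for densities on general action spaces (Angel and Spinka, 2019). Thus (1) places no restriction on the MDP.

**Feedback models.** In one *call*, the learner selects up to $K$ parameters, as a randomized function of all past feedback. The simulator draws a fresh seed and runs one rollout for each parameter. States and seeds are hidden.

Feedback is *one-policy* if $K=1$ and *coupled* if $K\ge2$. For each rollout, the learner sees either the rewards and the scores $\nabla\log\pi_\theta(A_h\mid S_h)$, or the rewards alone. We index the four models by $j$:

| | Coupled | One-policy |
|---|---|---|
| Rewards and scores | $j=0$ | $j=1$ |
| Rewards alone | $j=2$ | $j=3$ |

Models $0$ and $1$ are the two protocols of Paczolay et al. (2026), applied to ordinary MDPs and with no assumption of mean-square smoothness. Models $2$ and $3$ contain finite-difference and evolutionary policy search. We set

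$$\kappa_j=3+\frac{j}{k-1}.$$

**Example 1.** Take one step, two actions, $\pi_\theta(1)=\sigma(\theta)=(1+e^{-\theta})^{-1}$, and reward $\mathbf 1\{A=1\}$. Then $g=\mathbf 1\{A=1\}(1-\sigma(\theta))$. Under *any* coupling of rollouts at $\theta,\theta'\in[-1,0]$, the actions differ with probability at least $|\sigma(\theta)-\sigma(\theta')|$. When they differ, $|g-g'|\ge1/2$. Hence $\mathbb E|g-g'|^2$ is at least a constant times $|\theta-\theta'|$, whereas mean-square smoothness requires $O(|\theta-\theta'|^2)$.

## 3 Algorithm

Recursive variance reduction (Fang et al., 2018) updates a gradient estimate with differences between consecutive iterates and refreshes it occasionally. Suppose that steps have length $\epsilon$ and, as in Example 1, each difference has variance of order $\epsilon$. With a refresh every $q$ steps, keeping the error below $\epsilon$ costs about $q^{-1}\epsilon^{-2}+q\epsilon^{-1}$ rollouts per step. Over $\epsilon^{-2}$ steps, this accounting gives at best $\epsilon^{-3.5}$.

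SEED-PG instead compares iterates at every dyadic lag. A comparison at lag $2^i$ has variance proportional to $2^i$, but it is needed only once in $2^{i+1}$ steps. All lags therefore cost the same.

> **Algorithm 1: SEED-PG**
>
> **Input:** $\theta_0$, step length $\eta$, depth $n$, batch sizes $N_0,b_0,\dots,b_{n-1}$. Set $T=2^n$.
>
> 1. Let $v_0$ be the average of $g(\theta_0,\tau)$ over $N_0$ independent rollouts.
> 2. For $t=1,\dots,T-1$:
>    - Set $\theta_t=\theta_{t-1}+\eta\,v_{t-1}/\|v_{t-1}\|$, using any unit vector if $v_{t-1}=0$.
>    - Let $2^i$ be the largest power of two dividing $t$, and let $t'=t-2^i$.
>    - On each of $b_i$ fresh seeds, run $\pi_{\theta_t}$ and $\pi_{\theta_{t'}}$ to obtain $\tau$ and $\tau'$.
>    - Let $v_t$ be $v_{t'}$ plus the average of $g(\theta_t,\tau)-g(\theta_{t'},\tau')$ over these seeds.
>
> **Output:** a uniformly random element of $\theta_0,\dots,\theta_{T-1}$.

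Each trajectory is scored only under the policy that generated it. At most $n+1$ earlier pairs $(\theta_{t'},v_{t'})$ need to be stored.

## 4 Sample Complexity Upper Bounds

We first analyze SEED-PG and then treat the other three models. Omitted proofs are in Appendix A.

**Coupled feedback with scores.** The linear behavior in Example 1 is the worst that can occur.

**Lemma 1 (Shared-seed coupling).** Under Assumption 1, $J$ is $L$-smooth with $L=4R_{\max}G^2H^2$, its $k$-th derivative is bounded independently of $d$, and $\mathbb E\|g(\theta,\tau)\|^2\le6R_{\max}^2G^2H^3$. Rollouts $\tau,\tau'$ of $\pi_\theta,\pi_{\theta'}$ on a shared seed satisfy

$$\mathbb E\,(R(\tau)-R(\tau'))^2\le24R_{\max}^2GH^3\,\|\theta-\theta'\|,\tag{2}$$

$$\mathbb E\,\|g(\theta,\tau)-g(\theta',\tau')\|^2\le216R_{\max}^2G^3H^4\,\|\theta-\theta'\|.\tag{3}$$

The next lemma shows that a bound of the form (3) can replace mean-square smoothness.

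**Lemma 2 (Dyadic recursion).** Let $J$ be $L$-smooth with $\sup J-J(\theta_0)\le\Delta$. Suppose that the gradient estimates are unbiased with variance at most $\nu^2$, and that coupled estimates satisfy $\mathbb E\|g-g'\|^2\le\Xi\|\theta-\theta'\|$. For $\epsilon^2\le2L\Delta$, choose

$$\eta=\frac{\epsilon}{2L},\quad n=\Big\lceil\log_2\frac{8L\Delta}{\epsilon^2}\Big\rceil,\quad N_0=\Big\lceil\frac{32\nu^2}{\epsilon^2}\Big\rceil,\quad b_i=\Big\lceil\frac{32\,n\,\Xi\,\eta\,2^i}{\epsilon^2}\Big\rceil .$$

Then Algorithm 1 returns an $\epsilon$-FOSP after at most $N_0+16L\Delta\epsilon^{-2}+128n^2\Xi\Delta\epsilon^{-3}$ calls.

**Theorem 3 (Sample complexity of SEED-PG).** Let Assumption 1 hold with $k=2$, and let $\epsilon\le R_{\max}GH^{3/2}$. In every dimension, SEED-PG finds an $\epsilon$-FOSP with

$$O\left(\frac{R_{\max}^3G^3}{(1-\gamma)^5\epsilon^3}\,\log^2\frac{2R_{\max}GH^{3/2}}{\epsilon}\right)$$

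trajectories.

*Proof.* Apply Lemma 2 with $\Delta=2R_{\max}H$ and the constants of Lemma 1. Each call uses at most two trajectories, and the last term dominates in the stated range of $\epsilon$. ∎

Up to the logarithms, this is the leading term in the guarantee of DEF-PG, including its dependence on the horizon.

**The other feedback models.** The remaining upper bounds combine Lemma 1 with classical interpolation and finite differences.

**Proposition 4.** Fix $k,\gamma,G,R_{\max}$ and let Assumption 1 hold. An $\epsilon$-FOSP can be found with $O(\epsilon^{-\kappa_1})$ trajectories in model $1$, and with $O(d^3\epsilon^{-\kappa_j})$ trajectories in models $j=2,3$. In model $2$, pairs of rollouts suffice.

**Table 1.** Optimal exponents of $1/\epsilon$. The upper bounds are Theorem 3 and Proposition 4. The lower bounds are Theorem 5.

| Feedback | $k=2$ | $k=3$ | General $k$ |
|---|---|---|---|
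| Scores, coupled | $3$ | $3$ | $3$ |
| Scores, one-policy | $4$ | $7/2$ | $3+1/(k-1)$ |
| Rewards alone, coupled | $5$ | $4$ | $3+2/(k-1)$ |
| Rewards alone, one-policy | $6$ | $9/2$ | $3+3/(k-1)$ |

## 5 Sample Complexity Lower Bounds

We now show that no exponent in Table 1 can be improved. The proof is in Appendix B.

**Hard instances.** The agent makes one decision in a hidden state $s$. It chooses $a\in\{-1,1\}$ with probability $(1+af(\theta,s))/2$, receives reward $a$, and enters an absorbing state with zero reward. The learner knows $f$, the rewards, and the transitions. Only the initial-state distribution is unknown.

Two requirements make the choice of $J(\theta)=\mathbb E f(\theta,s)$ difficult. Since rewards are bounded, $J$ is bounded on all of $\mathbb R^d$. Its approximate stationary points therefore cannot be confined by a quadratic term, as in Carmon et al. (2020), and we must hide minima and saddles as well as maxima. In addition, the dimension must be subpolynomial in $1/\epsilon$, or it would affect the exponents in models $2$ and $3$.

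We meet both requirements with a periodic function built from nested locks. Solving an inner lock reveals one key of the lock above it. Entering that key installs a new inner lock on the *same* coordinates. This fits polynomially many sequential estimation problems into polylogarithmic dimension. Smooth noise in the state then limits what each call reveals about the current key.

**Sample complexity.**

**Theorem 5 (Lower bounds in ordinary MDPs).** For every $k\ge2$ there are $C,\epsilon_0>0$ with the following property. For each $j\in\{0,1,2,3\}$, $\gamma\in[0,1)$, and $\epsilon<\epsilon_0$, there exist a policy class and a distribution over MDPs such that:

1. There are two actions, sampled by Gumbel-max, and $d\le\log^4(1/\epsilon)$ parameters.
2. Assumption 1 holds with $G=R_{\max}=1$.
3. The MDPs differ only in their initial-state distributions.
4. Every randomized adaptive algorithm in model $j$ that makes at most
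$$K^{-3}\,\epsilon^{-\kappa_j+C/\log\log(1/\epsilon)}$$
calls has $\mathbb E\|\nabla J(\theta_{\rm OUT})\|>\epsilon$.

The expectation includes the random MDP, so every such algorithm fails on at least one instance.

Fix $k,K,\gamma,G,R_{\max}$. Define the *minimax exponent* of a model as the infimum of those $\kappa$ for which $\mathrm{poly}(d)\,\epsilon^{-\kappa}$ trajectories suffice on all instances.

**Corollary 6.** Under Assumption 1, the minimax exponent of model $j$ is $3+j/(k-1)$.

*Proof.* Combine Theorem 3, Proposition 4, and Theorem 5. Rescaling parameters and rewards extends Theorem 5 to any $G,R_{\max}>0$. ∎

For $k=2$, both SEED-PG and DEF-PG solve the hard instances of model $1$ with $\widetilde O(\epsilon^{-3})$ trajectories. On those same instances, every method based on independent reward-score records needs $\epsilon^{-4+o(1)}$. For $k=3$, the exponent $3.5$ of Fatkhullin et al. (2023) is optimal for its feedback model. As $k$ grows, all four exponents tend to $3$.

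## 6 Related Works

**Variance-reduced policy gradient.** Our starting point is Paczolay et al. (2026), from which we take the reward-score model and the distinction between one-policy and coupled feedback. Cesani et al. (2026) extend defensive importance sampling to global convergence. Montenegro et al. (2026) obtain faster rates by reusing trajectories when importance weights have uniformly bounded variance. These methods evaluate policies on trajectories generated by other policies. SEED-PG avoids this, but it needs a replayable simulator, which they do not.

**Common random numbers.** In simulation, it is classical that coupled differences of discontinuous outputs can have variance linear in the perturbation. The consequences for finite differences and for local rates of stochastic approximation are also well studied (Glasserman and Yao, 1992; L'Ecuyer and Perron, 1994; L'Ecuyer and Yin, 1998). Inequality (2) is an instance of this behavior.

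The standard two-point guarantees of Ghadimi and Lan (2013) and Duchi et al. (2015) need smooth or Lipschitz sample functions. Fradin et al. (2025) allow smoothness in the first moment only, but under bounded variance that condition gives $\epsilon^{-4}$. We know of no earlier minimax rates for shared-seed optimization in general MDPs.

**Algorithmic tools.** Binary-tree gradient estimators appear in private optimization (Asi et al., 2021; Arora et al., 2023), where the sample losses are smooth. Giving every level equal cost parallels the borderline case of multilevel Monte Carlo (Giles, 2008). The exponent $\kappa_1$ is known to be achievable with abstract gradient oracles, up to logarithms (Cutkosky and Mehta, 2020; He, 2024). Higher-order finite differences in stochastic approximation go back to Fabian (1967).

**Lower bounds.** Arjevani et al. (2020, 2023) prove lower bounds for abstract stochastic oracles, and Paczolay et al. (2026) transfer two of them using parameter-dependent rewards. Our signed gates adapt the monotone, sign-symmetric chain of Carmon et al. (2020).

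For exact gradient queries, Ou et al. (2026) and Zhou et al. (2026) show that gradient descent has the optimal exponent in sufficiently large fixed dimension. The former also nest hard instances inside one another. Our construction uses more dimensions than theirs. It is periodic, has any prescribed smoothness, and lets us bound the information in noisy coupled rollouts.

## 7 Conclusion

Shared seeds give on-policy gradient estimates the $\epsilon^{-3}$ rate of importance weighting, up to logarithms, in arbitrary MDPs with bounded rewards and regular policies. Together with the lower bounds, this determines how much scores and shared randomness each contribute to the minimax exponent, at every order of smoothness.

Our lower bounds lose a factor $\epsilon^{o(1)}$, and we have not determined the optimal dependence on the dimension or the horizon. They concern hidden states, as they must for $j\ge1$, since observing full trajectories allows DEF-PG to be run. We also leave open whether polynomially large groups of rollouts, or adaptive reuse of old seeds, can improve the $\epsilon^{-5}$ rate for rewards alone.

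## References

- Angel, O., Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A., Sridharan, K. (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., Ullah, E. (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Asi, H., Feldman, V., Koren, T., Talwar, K. (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
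- Cesani, L., Papini, M., Restelli, M. (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Cutkosky, A., Mehta, H. (2020). Momentum improves normalized SGD. *ICML*.
- Daliri, M., Musco, C., Suresh, A. T. (2024). Coupling without communication and drafter-invariant speculative decoding. arXiv preprint.
- Duchi, J., Jordan, M., Wainwright, M., Wibisono, A. (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*.
- Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics*.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Fatkhullin, I., Barakat, A., Kireeva, A., He, N. (2023). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*.
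- Fradin, A., Sadiev, A., Condat, L., Richtárik, P. (2025). Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
- Ghadimi, S., Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Glasserman, P., Yao, D. (1992). Some guidelines and guarantees for common random numbers. *Management Science*.
- He, C. (2024). A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv preprint.
- L'Ecuyer, P., Perron, G. (1994). On the convergence rates of IPA and FDC derivative estimators. *Operations Research*.
- L'Ecuyer, P., Yin, G. (1998). Budget-dependent convergence rate of stochastic approximation. *SIAM Journal on Optimization*.
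- Montenegro, A., Mansutti, F., Mussi, M., Papini, M., Metelli, A. M. (2026). Reusing trajectories in policy gradients enables fast convergence. *ICML*.
- Ng, A., Jordan, M. (2000). PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*.
- Ou, W., Paudice, A., Wang, X. (2026). Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
- Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., Restelli, M. (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Papini, M., Binaghi, D., Canonaco, G., Pirotta, M., Restelli, M. (2018). Stochastic variance-reduced policy gradient. *ICML*.
- Schulman, J., Levine, S., Abbeel, P., Jordan, M., Moritz, P. (2015). Trust region policy optimization. *ICML*.
- Shen, Z., Ribeiro, A., Hassani, H., Qian, H., Mi, C. (2019). Hessian aided policy gradient. *ICML*.
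- Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- Xu, P., Gao, F., Gu, Q. (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
- Yuan, R., Gower, R., Lazaric, A. (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.
- Zhou, H., Liu, C., Suzuki, T. (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

## Appendix A: Proofs of Upper Bounds

### A.1 Proof of Lemma 1

We condition on $H_\gamma=n$ and then average using $\mathbb EH_\gamma^r\le r!H^r$. Let $\Sigma_h$ be the sum of the first $h$ scores of $\tau$. Let $\mathcal F_h$ be generated by $S_0$ and $(\zeta_i,\xi_i)_{i<h}$. Then $\Sigma_h$ is an $(\mathcal F_h)$-martingale with increments of norm at most $G$. Hence $\mathbb E\|\Sigma_h\|^2\le hG^2$ and $\mathbb E\|g\|^2\le R_{\max}^2G^2n^3$.

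**Smoothness.** Let $p_\theta$ be the trajectory density. We have $\nabla^2p_\theta/p_\theta=\Sigma_n\Sigma_n^\top+\nabla^2\log p_\theta$, whose expected norm is at most $2nG^2$. Thus $\|\nabla^2J\|\le2R_{\max}G^2\,\mathbb EH_\gamma^2\le L$.

More generally, the chain rule gives $\|\nabla^rp_\theta\|\le r!(nG)^rp_\theta$ for $r\le k$. Therefore $\|\nabla^rJ\|\le r!R_{\max}G^r\,\mathbb EH_\gamma^{r+1}$. These bounds justify differentiating under the integral for each $n$, and then under the sum over $n$.

**Coupled differences.** Put $\delta=\|\theta-\theta'\|$. In each state, the two action distributions are within $G\delta/2$ in total variation. Let $E_h$ be the event that the actions first differ at step $h<n$. The states agree up to that step, so (1) gives

$$\mathbb P(E_h\mid\mathcal F_h)\le G\delta .$$

The returns agree outside $\bigcup_hE_h$, and they always differ by at most $2nR_{\max}$. Their mean squared difference is therefore at most $4R_{\max}^2Gn^3\delta$, which proves (2).

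For the gradients, note that $E_h\in\mathcal F_{h+1}$ and $\|\Sigma_{h+1}\|^2\le2\|\Sigma_h\|^2+2G^2$. By the martingale property,

$$\mathbb E\big[\|\Sigma_n\|^2\mathbf 1_{E_h}\big]\le G\delta\,\big(2hG^2+2G^2+(n-h-1)G^2\big)\le2nG^3\delta .$$

The same holds for $\tau'$. Hence $\bigcup_hE_h$ contributes at most $8R_{\max}^2G^3n^4\delta$ to $\mathbb E\|g-g'\|^2$.

Outside this event, $\tau=\tau'$ and $\|g-g'\|\le R_{\max}G^2n^2\delta$. If $G\delta\le1$, the total is at most $9R_{\max}^2G^3n^4\delta$. If $G\delta>1$, the same bound follows from $\mathbb E\|g-g'\|^2\le4R_{\max}^2G^2n^3$. Averaging over $n$ proves (3). ∎

### A.2 Proof of Lemma 2

Let $e_t=v_t-\nabla J(\theta_t)$, and define $\theta_T$ by one further step. For normalized steps, smoothness gives the standard inequality

$$J(\theta_{t+1})\ge J(\theta_t)+\eta\|\nabla J(\theta_t)\|-2\eta\|e_t\|-L\eta^2/2 .$$

Summing over $t$ yields

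$$\mathbb E\|\nabla J(\theta_{\rm OUT})\|\le\frac{\Delta}{\eta T}+2\max_{t<T}\mathbb E\|e_t\|+\frac{L\eta}{2}.\tag{4}$$

Passing from $t$ to $t'$ removes one nonzero binary digit. Thus $e_t$ is the sum of $e_0$ and the errors of a fixed set of at most $n$ batches. Each batch error has mean zero given everything before that batch, so these errors are orthogonal in $L^2$.

A batch at lag $2^i$ compares points at distance at most $\eta2^i$. Its mean squared error is at most $\Xi\eta2^i/b_i\le\epsilon^2/(32n)$. Hence $\mathbb E\|e_t\|^2\le\epsilon^2/16$, and the right side of (4) is at most $\epsilon/4+\epsilon/2+\epsilon/4$.

Exactly $T/2^{i+1}$ iterations use lag $2^i$. The number of calls is therefore at most $N_0+T+16n^2\Xi\eta T/\epsilon^2$. Substituting $T\le16L\Delta/\epsilon^2$ completes the proof. ∎

### A.3 Proof of Proposition 4

Constants here depend only on $k,\gamma,G,R_{\max}$. Let $\varepsilon\le1$ be a sufficiently small constant multiple of $\epsilon$.

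**A generic method.** Suppose that a gradient oracle has bias of norm at most $\varepsilon$ and second moment at most $\nu^2$, where $\nu\ge1$. We show that $O(\nu^2\varepsilon^{-\kappa_1})$ oracle calls suffice.

Take $T=\lceil\varepsilon^{-2}\rceil$ normalized steps of length $\eta=\varepsilon$. Set $\lambda=\varepsilon^{1/(k-1)}\ge\eta$, and group the steps into epochs of length $q=\lceil\lambda/\eta\rceil\le2\lambda/\eta$. At the start of each epoch, let $v_t$ be the average of $\lceil\nu^2/\varepsilon^2\rceil$ calls.

Let $P_0,\dots,P_{k-2}$ be the Lagrange basis polynomials for the nodes $0,\dots,k-2$. Put $w_i=P_i(\eta/\lambda)-P_i(0)$, so that $|w_i|=O(1/q)$. For a unit vector $u$, the interpolation remainder formula gives

$$\Big\|\nabla J(\theta+\eta u)-\nabla J(\theta)-\sum_iw_i\nabla J(\theta+i\lambda u)\Big\|=O(\eta\lambda^{k-2})=O(\varepsilon/q).$$

Within an epoch, after a step from $\theta$ in direction $u$, add this weighted sum to the current estimate. Replace each gradient in the sum by an average of $\lceil\nu^2/(q\varepsilon^2)\rceil$ fresh calls.

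Each update has conditional bias $O(\varepsilon/q)$ and conditional variance $O(\varepsilon^2/q)$. Hence $\mathbb E\|e_t\|=O(\varepsilon)$, and (4) gives an $\epsilon$-FOSP. There are $O(1/(\lambda\varepsilon))$ epochs, each using $O(\nu^2/\varepsilon^2)$ calls, as claimed.

**Model 1.** The oracle $g(\theta,\tau)$ is unbiased and has $\nu=O(1)$.

**Models 2 and 3.** Choose $a_1,\dots,a_{k-1}$ such that $\sum_ia_ii^r=\mathbf 1\{r=1\}$ for $r=1,\dots,k-1$. Let $\mu=c(\varepsilon/\sqrt d)^{1/(k-1)}$ for a small constant $c$. Draw a uniformly random coordinate vector $\mathbf e$ and return

$$\frac d\mu\,\mathbf e\sum_{i=1}^{k-1}a_i\big(R(\tau_i)-R(\tau_i')\big),$$

where $\tau_i$ is run at $\theta+i\mu\mathbf e$ and $\tau_i'$ at $\theta$. By Taylor's theorem, the bias has norm $O(\sqrt d\,\mu^{k-1})$, which is at most $\varepsilon$.

With independent seeds, $\nu^2=O(d^2/\mu^2)$. If each pair shares a seed, (2) gives $\nu^2=O(d^2/\mu)$. In both cases $\nu^2=O(d^3\varepsilon^{-(j-1)/(k-1)})$, and the result follows. ∎

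## Appendix B: Proofs of the Lower Bounds

Let $D$ be a sufficiently large integer, and set

$$m=2D^2+1,\qquad Q=6D,\qquad d=(D+1)Dm,\qquad\alpha=Q^{-D-2}/8.$$

Constants $C$ depend only on $k$ and may change between lines. We write $X\lesssim Y$ for $X\le2^{CD}Y$, and $X\approx Y$ if this holds in both directions. In particular, this notation absorbs polynomials in $D$.

### B.1 Nested locks

Divide the coordinates of $\mathbb R^d$ into *registers* $0,\dots,D$. Each register has $D$ *blocks* of $m$ coordinates. Define the triangle wave

$$\mathrm{tri}(t)=32-\mathrm{dist}(t,128\mathbb Z)\in[-32,32].$$

A *key* is a vector $u\in\{0,\dots,127\}^m$ attached to one block. If $y[1],\dots,y[m]$ are the coordinates of $y$ in that block, the *heights* of the key are $\mathrm{tri}(y[l]-u[l])$. Their normalized mean is

$$c_u(y)=\frac1{32m}\sum_{l=1}^m\mathrm{tri}(y[l]-u[l])\in[-1,1].$$

For $r\in\{2,4,5\}$, the *gate* $\psi_u^r(y)$ equals $1$ if more than half of the heights are at least $32-r$. It equals $-1$ if more than half are at most $-(32-r)$, and $0$ otherwise. Each gate is nondecreasing in every height.

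A *lock of level* $\ell\ge0$ is a list $U=(U_1,u_1,\dots,U_D,u_D)$. Here $U_i$ is a lock of level $\ell-1$, and $u_i$ is a key attached to block $i$ of register $\ell$. A lock of level $-1$ is empty.

Let $i^*=i^*(y)$ be the first index with $\psi^2_{u_i}(y)=0$. If there is none, $U$ is *open* at $y$. Write $O_U(y)$ for the indicator that $U$ is open. The empty lock has $O=1$ and potential $\Phi=0$. For $\ell\ge0$, define

$$\Phi_U=\sum_{i=1}^D\Big[2Q^{\ell+1}\psi^2_{u_i}+Q^\ell\big(\psi^4_{u_i}+|\psi^4_{u_i}|\,c_{u_i}\big)\Big]+(1-O_U)\Big[\Phi_{U_{i^*}}+Q^\ell\,O_{U_{i^*}}\,c_{u_{i^*}}\Big].\tag{5}$$

We call the second part the *tail*, and interpret it as zero when $U$ is open. Its last term is the *hint* of the key $u_{i^*}$.

The sum in (5) has magnitude at most $4DQ^{\ell+1}$. By induction,

$$|\text{tail}|\le(5D+1)Q^\ell\le Q^{\ell+1},\qquad|\Phi_U|\le5DQ^{\ell+1}\le Q^{\ell+2}.\tag{6}$$

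Let $\mathsf B(x)=x+[-1,1]^d$. The next lemma shows that the potential has a fixed ascent direction on this box unless the lock is open throughout it.

**Lemma 7 (Ascent direction).** Let $U$ have level $\ell\ge0$, and suppose that it fails to be open at some point of $\mathsf B(x)$. Then there is a signed coordinate vector $\mathbf e$ in some register $\ell'\le\ell$ such that

$$(\Phi_U+bO_U)(y+t\mathbf e)-(\Phi_U+bO_U)(y)\ge\frac{tQ^{\ell'}}{32m}$$

for all $|b|\le Q^{\ell+1}$ and all $t>0$ with $y,\,y+t\mathbf e\in\mathsf B(x)$.

*Proof.* We use induction on $\ell$. Call a key *settled* if all its heights at $x$ have magnitude at least $31$. Since $m$ is odd, a settled key has $\psi^2\ne0$ throughout $\mathsf B(x)$. Hence one of $u_1,\dots,u_D$ is not settled. Let $u_i$ be the first such key, and choose one of its heights with magnitude less than $31$ at $x$.

This height is affine on $\mathsf B(x)$. Let $\mathbf e_0$ be the signed coordinate vector that increases it. A move by $t\mathbf e_0$ inside the box increases $c_{u_i}$ by $t/(32m)$ and changes no other block. It does not decrease $\psi^2_{u_i}$. It also does not decrease $\psi^4_{u_i}+|\psi^4_{u_i}|c_{u_i}$, because $|c_{u_i}|\le1$.

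*Case 1: $\psi^2_{u_i}\ne0$ somewhere in the box.* Heights vary by at most $2$ on the box, so $\psi^4_{u_i}$ is a nonzero constant there. The move therefore increases $Q^\ell|\psi^4_{u_i}|c_{u_i}$ by the required amount, with $\ell'=\ell$.

Let $W$ be the tail plus $bO_U$. At most one of these two terms is nonzero, so $|W|\le Q^{\ell+1}$. If the move leaves $\psi^2_{u_i}$ unchanged, then $i^*$ and $O_U$ are unchanged and $W$ does not decrease. Otherwise, $2Q^{\ell+1}\psi^2_{u_i}$ gains at least $2Q^{\ell+1}$, which covers any decrease of $W$. Thus $\mathbf e_0$ works.

*Case 2: $\psi^2_{u_i}=0$ throughout the box.* Then $i^*=i$ and $O_U=0$ on the box. If $U_i$ is open throughout the box, as it always is for $\ell=0$, the hint gives the required increase along $\mathbf e_0$.

Otherwise, take the direction $\mathbf e$ supplied by the induction hypothesis for $U_i$. A move along $\mathbf e$ leaves register $\ell$ fixed. It therefore changes only $\Phi_{U_i}+b'O_{U_i}$, where $b'=Q^\ell c_{u_i}(y)$ is constant during the move and $|b'|\le Q^\ell$. The induction hypothesis gives the claim. ∎

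From now on, $U$ has level $D$ and its keys are independent and uniform. Write $\Phi=\Phi_U$. Number the keys $u^{(1)},\dots,u^{(n)}$ in the order in which they appear in the fully expanded list $U$. There are $M=D^{D+1}\approx1/\alpha$ *bottom* keys, meaning keys of level $0$, and $n\le2M$. The last key has level $D$.

Say that $x$ *touches* $u$ if $\psi_u^5(x)\ne0$. If it does not, then $\psi^2_u=\psi^4_u=0$ on $\mathsf B(x)$. For fixed $x$, each height is at least $27$ with probability at most $11/128$, and likewise for at most $-27$. Therefore

$$\mathbb P(x\text{ touches }u)\le2\cdot2^m(11/128)^{m/2}\le2^{1-D^2}=:\rho.\tag{7}$$

For $1\le q\le n+1$, let $\Phi^q$ be the function obtained from (5) by setting the gates of all keys numbered $q$ or higher to zero, including in the definitions of $i^*$ and $O$. Bound (6) still holds for $\Phi^q$, even if a hint is deleted.

**Lemma 8 (Truncation).** If $x$ touches no key numbered $q$ or higher, then $\Phi=\Phi^q$ on $\mathsf B(x)$. In $\Phi^q$, the hints of keys numbered above $q$ have coefficient zero, and all hint coefficients depend only on keys numbered below $q$. Thus $\Phi^q$ depends only on the first $q$ keys, and on $u^{(q)}$ only through its hint.

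*Proof.* The first statement follows from the definition of touching. In $\Phi^q$, keys numbered $q$ or higher can enter only through hints, whose coefficients are determined by gates. It remains to show that, for $r\ge2$, the hint of $u^{(r)}$ has a nonzero coefficient only if the gate $\psi^2$ of $u^{(r-1)}$ is nonzero.

If $u^{(r)}$ has positive level, its hint requires the preceding inner lock to be open. The last key of that lock is $u^{(r-1)}$.

If $u^{(r)}$ is a bottom key, let $i_D,\dots,i_0$ be the values of $i^*$ through which the recursion reaches it. Since $r\ge2$, some $i_\ell$ exceeds $1$. At the lowest such level, key $i_\ell-1$ of the current lock is $u^{(r-1)}$. Its gate is nonzero by the definition of $i^*$. ∎

For a bottom key $u^{(r)}$, let $\chi_r(y)\in\{0,1\}$ be the coefficient of its hint in $\Phi(y)$. Let $\chi_r^q(y)$ be the corresponding coefficient in $\Phi^q(y)$. At each $y$, at most one $\chi_r$ is nonzero, and likewise for $\chi_r^q$.

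### B.2 The hard MDPs

Let $\varphi(t)\propto\exp(-1/(1-4t^2))$ for $|t|<1/2$, and $\varphi(t)=0$ otherwise. This probability density is symmetric, and both $\varphi$ and $\sqrt\varphi$ are smooth. Subadditivity of squared Hellinger distance over products gives, for a vector $Z$ with independent entries of density $\varphi$,

$$\mathrm{Hel}^2\big(\mathrm{Law}(Z+v),\mathrm{Law}(Z)\big)\le C\|v\|^2.\tag{8}$$

Let $V\in\mathbb R^d$ have independent entries of density $\varphi$. For bounded measurable $\phi$, differentiating the density shows that every partial derivative of order at most $k$ of $x\mapsto\mathbb E\phi(x+V)$ has magnitude at most $C\sup|\phi|$.

**The objective.** Set $\lambda=2^D$ if $j=0$, and $\lambda=2^D\alpha^{1/k}$ if $j\ge1$. Obtain $x=x(\theta)$ by dividing register $\ell$ of $\theta$ by $\lambda Q^\ell$. We say that $\theta$ touches a key when $x(\theta)$ does. Define

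$$F(\theta)=\alpha\,\mathbb E_V\Phi(x+V).$$

By (6), $|F|\le1/8$. If $\theta$ does not touch the last key, then $U$ is not open at $x$. Apply Lemma 7 with $b=0$ and $y=x+V$, take expectations, and let $t\to0$. After rescaling, this gives

$$\|\nabla F(\theta)\|\ge\frac{\alpha}{32m\lambda}\qquad\text{unless }\theta\text{ touches }u^{(n)}.\tag{9}$$

To bound derivatives, expand (5) as $\Phi=\sum_{\ell=0}^D\phi_\ell$. Here $\phi_\ell$ consists of the sum and the hint produced at level $\ell$, and is zero if the recursion stops above that level. We have $|\phi_\ell|\le Q^{\ell+2}$, and $\phi_\ell$ depends only on registers numbered $\ell-1$ or higher. For $1\le r\le k$, using $\lambda^r\ge2^{Dr}\alpha$,

$$\|\nabla^rF\|\le C\alpha\sum_{\ell=0}^DQ^{\ell+2}\Big(\frac{d}{\lambda Q^{\ell-1}}\Big)^r\le C(D+1)Q^2\big(dQ\,2^{-D}\big)^r.\tag{10}$$

The right side tends to zero as $D\to\infty$.

**The noise.** All entries of $Z$ below are independent with density $\varphi$. For $j\ge1$, let $\omega=2\pi/(128\lceil\alpha^{-1/k}\rceil)$, so that $\omega\approx\alpha^{1/k}$ and $\omega\le2^{-D}\lambda$. Define

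$$W_Z(\theta)=\frac1{8d}\Big[Z_0+\sum_{l=1}^d\big(Z_l\cos\omega x_l+Z_l'\sin\omega x_l\big)\Big].\tag{11}$$

For $j=0$, write $y=x+V$ and define

$$W_Z(\theta)=\frac1{1024}\,\mathbb E_V\Big[\sum_{r\text{ bottom}}\frac{\chi_r(y)}{32m}\sum_{l=1}^m\sum_{z=0}^{127}Z_{r,l,z}\,\mathrm{tri}(y[l]-z)\Big],\tag{12}$$

where $y[l]$ refers to the block of $u^{(r)}$.

In both cases, $W_Z$ has mean zero and magnitude at most $1/4$. Its $r$-th derivative has norm at most $C(d\,2^{-D})^r$ for $1\le r\le k$.

**The MDP.** The non-absorbing states are all possible pairs $s=(U,Z)$. Define

$$f(\theta,s)=F(\theta)+W_Z(\theta),\qquad\pi_\theta(a\mid s)=\frac{1+af(\theta,s)}2,\quad a\in\{-1,1\}.$$

Action $a$ gives reward $a$ and leads to an absorbing state, where the reward is zero and the policy is uniform. This defines a single policy class. In the MDP indexed by $U$, the initial state is $(U,Z)$ with fresh $Z$. Hence $J=F$.

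We have $|f|\le1/2$, and all derivatives of $f$ of orders $1,\dots,k$ tend uniformly to zero as $D\to\infty$. By the chain rule, Assumption 1 holds with $G=R_{\max}=1$ for large $D$.

With two actions, Gumbel-max amounts to drawing one $\zeta$ uniformly from $[-1,1]$ and playing $1$ exactly when $\zeta<f(\theta,s)$. All rollouts in a call share $Z$ and $\zeta$. Steps after the first carry no information about $U$.

### B.3 Information in one call

Let $f^q$ be $f$ with $\Phi$ and $\chi_r$ replaced by $\Phi^q$ and $\chi_r^q$. Let $\mathsf P_q$ be the law of the response to a call when $f^q$ is used in place of $f$. By Lemma 8, $\mathsf P_q$ depends only on the first $q$ keys. It equals the true response law if no parameter in the call touches a key numbered $q$ or higher.

For a bottom key $u^{(q)}$, write

$$f^q=f^{q,0}+h,\qquad h(x)=\alpha\,\mathbb E_V\big[(\chi_q^q\,c_{u^{(q)}})(x+V)\big].$$

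The function $f^{q,0}$ depends only on keys numbered below $q$, and $|f^{q,0}|\le1/2$. Let $\mathsf P_q^0$ be its response law. The function $h$ is $128$-periodic in each coordinate, with

$$|h|\le\alpha,\qquad|\partial h/\partial x_l|\le C\alpha.\tag{13}$$

**Lemma 9.** For every bottom key, every value of $U$, and every call, $\mathrm{Hel}^2(\mathsf P_q,\mathsf P_q^0)\le\beta_j$, where

$$\beta_0\lesssim\alpha^2,\qquad\beta_1\lesssim\alpha^{2-2/k},\qquad\beta_2\lesssim K^3\alpha^{2-1/k},\qquad\beta_3\lesssim\alpha^2.$$

*Proof.* **Model 0.** By (12), adding $h$ has the same effect on the entire function $f^{q,0}$ as adding $1024\alpha$ to the $m$ entries $Z_{q,l,u^{(q)}[l]}$. Data processing and (8) give the bound $Cm\alpha^2$.

**Model 1.** The response is generated from the value and gradient of $f$ at one point. In (11), shift $Z_0$ by $8d\,h(x)$, and shift each $(Z_l,Z_l')$ by

$$\frac{8d}{\omega}\,\frac{\partial h}{\partial x_l}(x)\,\big(-\sin\omega x_l,\ \cos\omega x_l\big).$$

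This changes the value and gradient at $x$ exactly as adding $h$ does. By (8) and (13), the squared Hellinger distance is at most $Cd^3\alpha^2/\omega^2$.

**Models 2 and 3.** By convexity, we may bound the distance conditionally on $Z$ and then average. Let $f_i$ be the values of $f^{q,0}$ at the queried points, and let $h_i$ be the corresponding values of $h$. The response is the set $I$ of rollouts with reward $1$.

The empty set and the full set each have probability at least $1/4$ under both laws. Their probabilities change by at most $\alpha/2$, so they contribute at most $C\alpha^2$. These are the only outcomes when $K=1$, which proves the claim for model $3$.

Every other set $I$ has probability

$$\tfrac12\min_{i\in I,\ i'\notin I}(f_i-f_{i'})_+$$

under $f^{q,0}$. The same formula with $f_i+h_i$ applies under $f^q$. At most $2K$ such sets have positive probability under at least one of the two laws. A difference of minima is bounded by the largest difference of their terms. These sets therefore contribute at most

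$$K\sum_{i,i'}\Big(\sqrt{(f_i-f_{i'}+h_i-h_{i'})_+}-\sqrt{(f_i-f_{i'})_+}\Big)^2.\tag{14}$$

Fix a pair of queried points $x,x'$. Put $X=f_i-f_{i'}\in[-1,1]$ and

$$t=\max_l\mathrm{dist}(x_l-x_l',128\mathbb Z)\le64.$$

By periodicity and (13), $|h_i-h_{i'}|\le\delta:=Cd\alpha t$, and $\delta\le1$ for large $D$. If $t=0$, the corresponding summand in (14) vanishes. Otherwise it is at most $\min\{\delta,\delta^2/|X|\}$. For $X<0$, this follows because the summand is zero unless $|X|<\delta$.

Take a coordinate $l$ attaining $t$. Since $2\pi/\omega$ is a multiple of $128$, the angles $\omega x_l$ and $\omega x_l'$ are at circular distance at least $\omega t$. Hence one of $Z_l,Z_l'$ enters $X$ linearly with a coefficient of magnitude at least $\omega t/(24d)$. It follows that $X$ has density at most $Cd/(\omega t)$. Therefore

$$\mathbb E\min\Big\{\delta,\frac{\delta^2}{|X|}\Big\}\le\frac{Cd}{\omega t}\,\delta^2\Big(1+\log\frac1\delta\Big)\le\frac{Cd^3\alpha^2\log(1/\alpha)}{\omega}.$$

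The last step uses that $t$ and $t\log(1/t)$ are bounded on $(0,64]$. Summing in (14) proves the claim for model $2$. ∎

### B.4 Finding the keys in order

**Lemma 10.** Consider an algorithm in model $j$ that makes at most $N$ calls, where

$$N<\frac{M}{512\beta_j},\qquad(NK+1)\,n\rho\le\frac1{16}.$$

Its output touches the last key with probability at most $5/16$.

*Proof.* Treat the output as a final, unanswered call with one parameter. A call touches a key if one of its parameters does.

We define an auxiliary interaction with a *stage* $q$, initially $1$. When a call arrives, increase $q$ by one if $q\le n$ and the call touches $u^{(q)}$. Then answer according to $\mathsf P_q$. Say that the call is *lucky* if it touches a key numbered above the stage at which it arrived.

A call that is not lucky is answered with the true law. The real and auxiliary interactions can therefore be coupled to agree up to the first lucky call. When a call arrives in stage $q$, the auxiliary interaction has inspected only the first $q$ keys, so all later keys are still independent and uniform. By (7), the probability of any lucky call is at most $(NK+1)n\rho\le1/16$.

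Let $n_0=\lfloor1/(256\beta_j)\rfloor$. Call the stage of a bottom key *short* if it is reached and ends after at most $n_0$ answers. Condition on the history and the earlier keys at the moment this stage begins, before its first answer. The key $u^{(q)}$ is then uniform.

Compare two experiments that continue the algorithm for $n_0$ answers, or until it stops. The first always uses $\mathsf P_q$, and the second always uses $\mathsf P_q^0$. In the second, all calls are independent of $u^{(q)}$, so they touch it with probability at most $(NK+1)\rho\le1/16$.

By Lemma 9, the two laws of each answer have Hellinger affinity at least $1-\beta_j/2$, whatever the history. The joint laws of the key and transcript thus have affinity at least $(1-\beta_j/2)^{n_0}$. Their total variation distance is at most $\sqrt{n_0\beta_j}\le1/16$.

Hence each bottom stage is short with probability at most $1/8$. By Markov's inequality, the probability that at least $M/2$ of them are short is at most $1/4$.

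Finally, suppose that no call is lucky and that the output touches $u^{(n)}$. Then all bottom stages have ended. If fewer than $M/2$ were short, the number of answers would be at least

$$\frac M2(n_0+1)\ge\frac{M}{512\beta_j}>N,$$

which is impossible. The output therefore touches $u^{(n)}$ with probability at most $1/16+1/4$. ∎

### B.5 Proof of Theorem 5

Choose the largest $D$ for which $\alpha/(32m\lambda)\ge2\epsilon$. The logarithm of the reciprocal of this quantity is $\Theta(D\log D)$. Increasing $D$ by one changes the quantity by at most a polynomial factor in $D$. Consequently,

$$D=\Theta\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big),\qquad\frac\alpha\lambda\approx\epsilon.$$

For small $\epsilon$, we have $d=O(D^4)\le\log^4(1/\epsilon)$. Together with Section B.2, this proves items 1–3.

If $j=0$, then $\alpha\approx\epsilon$, and Lemma 9 gives $M/\beta_0\gtrsim\epsilon^{-3}$. If $j\ge1$, then $\alpha\approx\epsilon^{k/(k-1)}$, and

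$$\frac M{\beta_j}\gtrsim K^{-3}\alpha^{-3+(3-j)/k}\approx K^{-3}\epsilon^{-3-j/(k-1)}.$$

The hidden factors are $2^{O(D)}=\epsilon^{-O(1/\log\log(1/\epsilon))}$. For a large enough constant $C$, the budget in item 4 therefore satisfies the first condition of Lemma 10.

That budget also satisfies $NK\le\epsilon^{-6}$. Hence $(NK+1)n\le2^{O(D\log D)}$, while $\rho=2^{1-D^2}$, so the second condition holds for small $\epsilon$.

By Lemma 10 and (9), the output has gradient norm at least $2\epsilon$ with probability at least $11/16$. Thus

$$\mathbb E\|\nabla J(\theta_{\rm OUT})\|\ge\frac{11}{8}\,\epsilon>\epsilon.\qquad∎$$
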